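# BOHR SETS AND THE BRACKETING ENTROPY OF CHARACTERS, WITH APPLICATIONS TO THE EMPIRICAL CHARACTERISTIC FUNCTION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $X,X_1,X_2,\dots$ be independent random vectors in $\mathbf R^d$ with law $P$, and let $P_n$ be the empirical measure of $X_1,\dots,X_n$. Put $f_t(x):=e^{i\langle t,x\rangle}$, $c(t):=\int f_t\,dP$ and $c_n(t):=\int f_t\,dP_n$. The process

$$Z_n(t):=n^{1/2}(c_n(t)-c(t)),\qquad t\in Q_T:=[-T,T]^d,$$

is the empirical process indexed by the class $\mathscr F_T:=\{f_t:t\in Q_T\}$.

Two kinds of entropy govern empirical processes. Entropy with bracketing gives sufficient conditions for limit theorems, such as those of Dudley [6] and Ossiander [15]. Ordinary metric entropy gives necessary conditions. The two can be far apart: under a continuous law, the indicators of finite sets have metric entropy zero and infinite bracketing entropy.

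For $Z_n$, weak convergence was characterized in terms of $c(t)$ by Marcus [13] and Csörgő [5], and the law of the iterated logarithm by Lacey [9]. See [14], [19] for the related theory of random Fourier series. Yukich [22], [23] pursued a different description, according to which bracketing conditions are essentially necessary for $\mathscr F_T$ and amount to integral tests on a tail function of $P$. His necessity results concern $d=1$ and assume that

$(*)$ $P$ has a density $f$ such that $f(x)+f(-x)$ is eventually decreasing.

This assumption supplies the key step, a bound for the bracketing entropy in terms of the metric entropy.

In this article we prove such a bound for every $P$. At every scale and in every $L^p(P)$, $1\le p<\infty$, the two entropies of $\mathscr F_T$ agree up to absolute constants and an additive term depending only on $d$. Consequently the bracketing conditions of Dudley and Ossiander are necessary and sufficient for the weak convergence of $Z_n$, whatever the law. Yukich's tail tests also extend to all laws, once the length of an interval carrying most of the mass is replaced by the additive dimension of a set carrying most of the mass.

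These facts rest on an arithmetic theorem. Dirichlet's box principle says that $q$ characters are simultaneously within $\delta$ of $1$ on a set of measure at least $(\delta/C)^q$. We show that the same bound holds for any number of characters, provided that no $q+1$ of them are dissociated. The proof uses the reverse Minkowski theory of Regev and Stephens-Davidowitz [17] and the solution of the slicing problem by Klartag and Lehec [8].

The rest of this section fixes notation. Section 2 states the results and compares them with earlier work. The arithmetic theorem is proved in Section 3, the equivalence of entropies in Section 4, and the limit theorems in Section 5.

**Basic preliminaries.** The letter $C$ denotes a positive constant which may change from line to line. It is absolute except in Section 5.

Let $\mathscr F$ be a class of complex measurable functions, and let $\|\cdot\|_p$ be the norm of $L^p(P)$. The metric entropy $H_p(\varepsilon,\mathscr F)$ is the logarithm of the least number of closed balls of radius $\varepsilon$, centered in $\mathscr F$, which cover $\mathscr F$. A bracket with center $f\in\mathscr F$ and radius $g\ge0$ is the set

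$$\{h:|h(x)-f(x)|\le g(x)\text{ for all }x\}.$$

The bracketing entropy $H_{[\,],p}(\varepsilon,\mathscr F)$ is the logarithm of the least number of brackets with $\|g\|_p\le\varepsilon$ which cover $\mathscr F$. Using order intervals for the real and imaginary parts, as in [23], changes $\varepsilon$ and $1+H_{[\,],p}$ only by absolute factors. Clearly $H_p\le H_{[\,],p}$.

Let $G$ be a compact metrizable abelian group with Haar probability measure $\mu$. Its dual group $\Gamma$ is written additively. The Bohr set of $A\subset\Gamma$ is

$$B(A,\delta):=\{t\in G:|\gamma(t)-1|\le\delta\text{ for all }\gamma\in A\}.$$

A finite subset of an abelian group is *dissociated* (or quasi-independent) if its elements satisfy no nontrivial linear relation with coefficients in $\{-1,0,1\}$. The *additive dimension* $\dim A$ is the supremum of the cardinalities of the dissociated subsets of $A$. Each element of $A$ is a $\{-1,0,1\}$-combination of any maximal dissociated subset. In particular, a set of finite dimension is finite. Finally, $\Sigma_mA$ denotes the set of sums of $m$ elements of $A$, repetitions allowed.

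## 2. The main results

**THEOREM 2.1.** *Let $A\subset\Gamma$ have additive dimension $q$, $1\le q<\infty$. Then*

$$\mu(B(A,\delta))\ge(\delta/C)^q\qquad\text{for all }0<\delta\le1,\tag{2.1}$$

*and*

$$|\Sigma_mA|\le\big(C(1+m/q)\big)^q\qquad\text{for all }m\ge1.\tag{2.2}$$

The usual argument applies the box principle to a maximal dissociated subset; see, for example, [4], [18, Lemma 13] and [2, Lemma 3.2]. It gives $(\delta/Cq)^q$ in (2.1), and the corresponding count gives $(2m+1)^q$ in (2.2). Theorem 2.1 removes the loss of $q^q$.

Both bounds are optimal apart from $C$, as one sees by taking for $A$ a basis of $\mathbf Z^q$ together with $0$. For $\delta=1/2$ the first bound is in fact sharp for *every* finite $A$. Indeed, together with Lemma 4.1 it gives

$$\tfrac18\dim A\le\log\frac1{\mu(B(A,1/2))}\le C\dim A.$$

Additive dimension was linked to random Fourier series by Pisier [16] and Rodríguez-Piazza. The latter proved that $(\dim A)^{1/2}$ is comparable to the largest expected sup norm of a random polynomial with spectrum in $A$ and coefficients of unit $\ell^2$ norm [11, Theorem 3.4]. That result controls mean square averages of $|\gamma(t)-1|$ over $A$. Bracketing requires control of all $\gamma\in A$ at once, and this is what (2.1) provides.

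We shall use (2.1) in the following form, which is trivially true also when $\dim A=0$:

$$\begin{gathered}G\text{ can be partitioned into at most }(C/\delta)^{\dim A}\text{ cells}\\ \text{such that }t-t'\in B(A,\delta)\text{ whenever }t,t'\text{ lie in the same cell.}\end{gathered}\tag{2.3}$$

To see this, take a maximal family of disjoint translates of $B(A,\delta/4)$. The corresponding translates of $B(A,\delta/2)$ cover $G$.

**COROLLARY 2.2.** *Let $A\subset\mathbf R/\mathbf Z$ be finite and let $0<\delta\le1$. There is an integer $m$ with $1\le m\le(C/\delta)^{\dim A}$ such that $ma$ is within $\delta$ of an integer for every $a\in A$. In particular, if $\ell$ is prime and $A\subset\mathbf Z/\ell\mathbf Z$ satisfies $\dim A<\log\ell/\log(C/\delta)$, then a nonzero dilate of $A$ lies in $[-\delta\ell,\delta\ell]$.*

*Proof.* Let $\Gamma$ be the discrete group generated by $A$, and define $\theta\in G$ by $a(\theta)=e^{2\pi ia}$. If (2.3) gives $N$ cells, then two of the points $0,\theta,\dots,N\theta$ lie in the same cell. Q.E.D.

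For fixed $\delta$, the last assertion is classical when $|A|$ is at most a small multiple of $\log\ell$; see [3]. The usual argument reaches dimensions of order $\log\ell/\log\log\ell$. The order $\log\ell$ is best possible, because the whole group has dimension at most $\log_2\ell$.

We come to the equivalence of the two entropies.

**THEOREM 2.3.** *Let $1\le p<\infty$ and $\varepsilon>0$.*

(i) *For every probability measure $P$ on $\mathbf R^d$ and every $T>0$,*

$$H_{[\,],p}(8\varepsilon,\mathscr F_T)\le C\big(H_p(\varepsilon,\mathscr F_T)+d\log(2d)\big).\tag{2.4}$$

(ii) *For every probability measure $P$ on $\Gamma$, the class $\mathscr F_G:=\{\gamma\mapsto\gamma(t):t\in G\}$ satisfies*

$$H_{[\,],p}(8\varepsilon,\mathscr F_G)\le C\,H_p(\varepsilon,\mathscr F_G).$$

*In both cases all the brackets may be taken to have the same radius.*

With the usual bound for Bohr sets, our proof would give only $H_p\log H_p$ on the right. That is too weak to preserve the integral conditions below.

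Let $[x]$ be a nearest point of $\mathbf Z^d$ to $x$, with ties broken by a fixed rule. Define the *arithmetic tail function* of $P$ by

$$D_P(\varepsilon):=\min\{\dim A:A\subset\mathbf Z^d,\ \Pr([X]\notin A)\le\varepsilon\}.\tag{2.5}$$

For $0\le u\le1$ put

$$\begin{aligned}I_1(u)&:=\int_u^1H_2(\varepsilon,\mathscr F_T)^{1/2}\,d\varepsilon,&\quad I_2(u)&:=\int_u^1H_{[\,],2}(\varepsilon,\mathscr F_T)^{1/2}\,d\varepsilon,\\ I_3(u)&:=\int_u^1H_{[\,],1}(\varepsilon^2,\mathscr F_T)^{1/2}\,d\varepsilon,&\quad I_4(u)&:=\int_u^1D_P(\varepsilon^2)^{1/2}\,d\varepsilon.\end{aligned}$$

Thus $I_2(0)<\infty$ is Ossiander's condition, and $I_3(0)<\infty$ is Dudley's $L^1$ bracketing condition, the one used in [23].

**COROLLARY 2.4.** *Let $P$ be any probability measure on $\mathbf R^d$, let $T>0$, and let $I$ be any one of $I_1,I_2,I_3,I_4$.*

(i) *$Z_n$ converges weakly in the space of continuous functions on $Q_T$ if and only if $I(0)<\infty$.*

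(ii) *The bounded law of the iterated logarithm*

$$\limsup_{n\to\infty}\,(\log\log n)^{-1/2}\sup_{t\in Q_T}|Z_n(t)|<\infty\quad\text{a.s.}\tag{2.6}$$

*holds if and only if $I(u)=O\big((\log\log(1/u))^{1/2}\big)$ as $u\downarrow0$.*

For $I=I_1$, part (i) is the theorem of Marcus and Csörgő. Criteria for (2.6) in terms of $c(t)$ are due to Lacey, and we claim no novelty for $I_1$. The case $I=I_4$ of (i) could also be derived from Lemma 4.1 and the theorem of Rodríguez-Piazza. Theorem 2.1 is what yields the necessity of the bracketing conditions.

Write $\mathrm{LL}\,x:=\log\log\max(x,e^e)$. We shall see that (2.6) implies, for every $P$ and every $\tau>0$,

$$\int_0^1\left(\frac{H_{[\,],1}(\varepsilon^2,\mathscr F_T)}{\big(\mathrm{LL}\,H_{[\,],1}(\varepsilon^2,\mathscr F_T)\big)^{1+\tau}}\right)^{1/2}d\varepsilon<\infty.\tag{2.7}$$

This is the integral condition obtained in [23, Theorem 2.3] for $d=1$, under $(*)$ and a further regularity assumption on the entropy.

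Finally, let $d=1$ and let $M_P(\varepsilon):=\inf\{M\ge1:\Pr(|X|>M)<\varepsilon\}$ be Yukich's tail function. A dissociated set of $q$ integers in $[-M,M]$ has $2^q\le2qM+1$ subset sums. Hence $D_P\le C\log(2M_P)$, and (i) contains his sufficient condition $\int_0^1(\log M_P(\varepsilon^2))^{1/2}d\varepsilon<\infty$. No growth condition on $M_P$ can be necessary in general. For example, any law on $\mathbf Z$ with masses $2^{-k}$, $k\ge1$, has $D_P(\varepsilon)\le1+\log_2(1/\varepsilon)$, however far apart its atoms are.

## 3. Proof of Theorem 2.1

The plan is to choose $O(q)$ elements of $A$, and a lattice of relations among them, so that a fixed multiple of every element of $A$ is represented by a short vector in the quotient lattice. We then show that short lattice vectors have few sums. In this section $n$ denotes a dimension, not a sample size.

A lattice is a discrete subgroup of a Euclidean space, of any rank. Its determinant is its covolume in its span, and $\det\{0\}=1$. A lattice is *stable* if it has determinant $1$ and all its sublattices have determinant at least $1$. We use the following known facts.

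**(F1)** There is an absolute constant $C_0$ such that every point in the span of a stable lattice of rank $k$ is within $C_0\sqrt k$ of the lattice. This follows from [17, Theorem 6.7], which bounds the covering radius in terms of the slicing constant, and from the boundedness of that constant [8]. See also [12, Theorem 1.2].

**(F2)** Every lattice $\mathscr L$ has a filtration $\{0\}=\mathscr L_0\subset\dots\subset\mathscr L_l=\mathscr L$ by primitive sublattices such that the projection of $\mathscr L_j$ orthogonally to $\mathscr L_{j-1}$ equals $s_jS_j$, where $S_j$ is stable and $0<s_1<\dots<s_l$. Moreover, any two sublattices satisfy

$$\det(L+L')\det(L\cap L')\le\det L\,\det L'.$$

See [7] and [17, Section 2].

**(F3)** Every $k$-dimensional central section of $[-1/2,1/2]^n$ has $k$-dimensional volume at least $1$ (Vaaler [20]).

We also need some elementary facts. Let $L\subset\mathbf Z^n$ be a lattice and put $\bar L:=\mathbf Z^n\cap\operatorname{span}L$. Let $W:=L^\perp$, let $k:=\dim W$, and let $\Pi$ be the orthogonal projection onto $W$. Then $W\cap\mathbf Z^n$ and $\Pi\mathbf Z^n$ are dual lattices in $W$, with determinants $\det\bar L$ and $1/\det\bar L$. Also $\det L=[\bar L:L]\det\bar L$.

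The Voronoi cell of $\Pi\mathbf Z^n$ lies in the ball of radius $\sqrt n$, and a ball of radius $s$ in any dimension has volume at most $e^{\pi s^2}$. Comparing volumes, for $\lambda\ge1$ we find that

$$\text{a ball of radius }\lambda s\text{ in }W\text{ contains at most }\lambda^k(\det\bar L)\,e^{\pi(s+\sqrt n)^2}\text{ points of }\Pi\mathbf Z^n.\tag{3.1}$$

The first lemma is the form of the reverse Minkowski theorem that we need. It is a routine consequence of (F1) and (F2).

**LEMMA 3.1.** *Every lattice $\mathscr L\subset\mathbf R^n$ has a sublattice $L$, possibly zero, such that $|\mathscr L\cap[-1,1]^n|\le C^n/\det L$.*

*Proof.* Write $\rho(Y):=\sum_{y\in Y}e^{-\pi|y|^2}$. Let $S$ be stable of rank $k$ and let $0<s\le1$. The Voronoi cell $\Omega$ of $sS$ is symmetric and has volume $s^k$. By symmetry and (F1),

$$1=\sum_{y\in sS}\int_\Omega e^{-\pi|x+y|^2}dx\ge\rho(sS)\int_\Omega e^{-\pi|x|^2}dx\ge\rho(sS)\,s^ke^{-\pi C_0^2k}.$$

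Since $\rho(sS)$ decreases in $s$, we get $\rho(sS)\le C^k\max(1,s^{-k})$ for all $s>0$.

By Poisson summation, translating a lattice cannot increase $\rho$. Summing over cosets along the filtration in (F2) therefore gives

$$\rho(\mathscr L)\le\prod_j\rho(s_jS_j)\le C^n\prod_{j:\,s_j<1}s_j^{-\operatorname{rk}S_j}=C^n/\det\mathscr L_{j_0},$$

where $j_0$ is the number of indices with $s_j<1$. Finally, $|\mathscr L\cap[-1,1]^n|\le e^{\pi n}\rho(\mathscr L)$. Q.E.D.

Fix $A$ with $\dim A=q$. For a sequence $\mathbf a=(a_1,\dots,a_n)$ in $A$, repetitions allowed, define its lattice of relations

$$R(\mathbf a):=\Big\{u\in\mathbf Z^n:\sum_iu_ia_i=0\Big\}.$$

For an integer $M\ge2$ put

$$w_M(L):=M^{-\operatorname{rk}L}\det L,\qquad\Psi_M(\mathbf a):=M^n\min\{w_M(L):L\text{ a sublattice of }R(\mathbf a)\}.$$

The minimum exists because $(\det L)^2$ is a positive integer. By (F2),

$$w_M(L+L')\,w_M(L\cap L')\le w_M(L)\,w_M(L').$$

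So the sum of two minimizers is a minimizer, and there is a largest minimizer $L_M(\mathbf a)$, containing all the others. It contains every vector of $R(\mathbf a)$ in its span, since otherwise its determinant could be decreased.

Suppose that $\mathbf a'$ equals or extends $\mathbf a$, and that $M'\ge M$. Regard $R(\mathbf a)$ as a sublattice of $R(\mathbf a')$ by adding zero coordinates. Then

$$L_M(\mathbf a)\subset L_{M'}(\mathbf a').\tag{3.2}$$

Indeed, calling these lattices $L$ and $L'$, we have

$$\frac{w_{M'}(L+L')}{w_{M'}(L')}\le\frac{w_{M'}(L)}{w_{M'}(L\cap L')}\le\frac{w_M(L)}{w_M(L\cap L')}\le1,$$

so that $L+L'=L'$.

**LEMMA 3.2.** *There is an absolute positive integer $K$ such that $\Psi_M(\mathbf a)\le K^nM^q$ for all $\mathbf a\in A^n$ and all integers $M\ge2$.*

*Proof.* Consider the map $u\mapsto\sum u_ia_i$ on the box $\{0,\dots,M-1\}^n$. Let $u$ be the lexicographically first point of some fiber, and let $\mathscr I:=\{i:0<u_i<M-1\}$. No nonzero $v\in R(\mathbf a)\cap\{-1,0,1\}^n$ is supported in $\mathscr I$. Otherwise $u+v$ and $u-v$ would both lie in the fiber, and one of them would precede $u$. Hence the $a_i$, $i\in\mathscr I$, are distinct and dissociated, and $|\mathscr I|\le q$.

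It follows that there are at most $3^nM^q$ fibers, so some fiber has at least $3^{-n}M^{n-q}$ points. Subtracting one of its points gives

$$|R(\mathbf a)\cap[-M,M]^n|\ge3^{-n}M^{n-q}.$$

Lemma 3.1, applied to $M^{-1}R(\mathbf a)$, now gives $L\subset R(\mathbf a)$ with $3^{-n}M^{n-q}\le C^n/w_M(L)$. Q.E.D.

From now on we fix the absolute constants

$$\Lambda:=2K,\qquad M:=4\Lambda^2,\qquad J:=\Lambda!,\qquad r:=J\Lambda.$$

**LEMMA 3.3.** *There is a sequence $\mathbf a\in A^n$, with $0\le n\le q\log_2M$, having the following property. Let $\Pi$ be the orthogonal projection onto $L_M(\mathbf a)^\perp$. For every $b\in A$ there is $u(b)\in\mathbf Z^n$ such that*

$$Jb=\sum_iu_i(b)a_i\qquad\text{and}\qquad|\Pi u(b)|\le r.\tag{3.3}$$

*Proof.* For a sequence $\mathbf a$ of length $n$, let $k(\mathbf a):=n-\operatorname{rk}L_M(\mathbf a)$ and

$$\Phi(\mathbf a):=\Psi_M(\mathbf a)\,\Lambda^{-n}(2\Lambda)^{-k(\mathbf a)}.$$

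The empty sequence has $\Phi=1$, and $\Phi(\mathbf a)\le2^{-n}M^q$ by Lemma 3.2. Since $A$ is finite, $\Phi$ attains its maximum over all finite sequences. Fix a maximizer $\mathbf a$. Its length satisfies $n\le q\log_2M$.

Given $b\in A$, let $\mathbf a':=(a_1,\dots,a_n,b)$. Write $L,L'$ for $L_M(\mathbf a),L_M(\mathbf a')$, and $k,k'$ for $k(\mathbf a),k(\mathbf a')$. By (3.2), $L\subset L'$.

Suppose first that $L$ and $L'$ have the same rank. Then $L'\subset R(\mathbf a)\cap\operatorname{span}L=L$. Hence $\Psi_M(\mathbf a')=M\Psi_M(\mathbf a)$ and $k'=k+1$. This gives $\Phi(\mathbf a')=2\Phi(\mathbf a)$, which is impossible.

So $\operatorname{rk}L'>\operatorname{rk}L$, that is, $k'\le k$. The lattice $L'$ is not contained in $\mathbf Z^n$, for then it would be a minimizer for $\mathbf a$ strictly larger than $L$. Thus, with $L'':=L'\cap\mathbf Z^n\subset R(\mathbf a)$, we can write

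$$L'=L''\oplus\mathbf Z\cdot(-u,j),\qquad u\in\mathbf Z^n,\quad j\ge1.$$

Let $h$ be the distance from $(-u,j)$ to $\operatorname{span}L''$. Then $h\ge j\ge1$, and

$$\Psi_M(\mathbf a')=M^{n-\operatorname{rk}L''}(\det L'')\,h\ge h\,\Psi_M(\mathbf a).$$

By maximality,

$$1\ge\Phi(\mathbf a')/\Phi(\mathbf a)\ge h\,\Lambda^{-1}(2\Lambda)^{k-k'}.$$

This forces $k'=k$ and $h\le\Lambda$. In particular $L''\supset L$ has the same span as $L$, so

$$j^2+|\Pi u|^2=h^2\le\Lambda^2.$$

Since $jb=\sum u_ia_i$ and $j$ divides $J$, we may take $u(b):=(J/j)u$. Q.E.D.

The next lemma combines Maurey's random sign argument with a telescoping product of covering numbers. Telescoping of this kind occurs in the duality theory of metric entropy [1].

**LEMMA 3.4.** *Let $V$ be a set of vectors of length at most $r$ in a lattice $\mathscr N$, and let $m$ be a power of $2$. Then*

$$|\Sigma_mV|\le\big|\{y\in\mathscr N:|y|\le4r\sqrt m\}\big|^7.$$

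*Proof.* Let $r_l:=2^{l/2}r$, and let $g_l$ be the number of points of $\mathscr N$ of length at most $r_l$. Let $N_l$ be the least number of balls of radius $r_l$, centered in $\mathscr N$, which cover $\Sigma_{2^l}V$. Then $N_0\le1$.

Write $y\in\Sigma_{2^{l+1}}V$ as $\sum_{i\le2^l}(v_i+v_i')$ with $v_i,v_i'\in V$. By the parallelogram law, some choice of signs gives $|\sum\pm(v_i-v_i')|\le2r_l$. Hence $y=y'+y''$ with $y',y''\in\Sigma_{2^l}V$ and $|y'-y''|\le2r_l$. If $|y'-z|\le r_l$, then $|y-2z|\le4r_l$. So $\Sigma_{2^{l+1}}V$ is covered by $N_l$ balls of radius $4r_l$ centered in $\mathscr N$.

In each such ball choose a maximal set of lattice points with mutual distances greater than $r_{l+1}=2r_{l-1}$. The balls of radius $r_{l-1}$ about the chosen points are disjoint. They lie in the ball with the original center and radius $4r_l+r_{l-1}\le r_{l+5}$. Counting lattice points shows that at most $g_{l+5}/g_{l-1}$ points were chosen. Thus

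$$N_{l+1}\le N_l\,g_{l+5}/g_{l-1}.$$

The product telescopes and gives $N_l\le g_{l+4}^6$. Therefore $|\Sigma_{2^l}V|\le N_lg_l\le g_{l+4}^7$. Q.E.D.

*Proof of Theorem 2.1.* Passing to a quotient of $G$ does not change the measure of $B(A,\delta)$, so we may assume that $A$ generates $\Gamma$. Then $\Gamma$ is generated by $q$ elements, and

$$[G:JG]=|\{\gamma\in\Gamma:J\gamma=0\}|\le J^q.\tag{3.4}$$

Take $\mathbf a$, $\Pi$ and $u(b)$ from Lemma 3.3. Put $L:=L_M(\mathbf a)$, $W:=L^\perp$ and

$$V:=\{0\}\cup\{\pm\Pi u(b):b\in A\}\subset\Pi\mathbf Z^n.$$

Let $m_0$ be the least power of $2$ with $m_0\ge r^2n+q$. We have $n\le Cq$, $m_0\le Cq$ and $\det\bar L\le\Psi_M(\mathbf a)\le C^q$. Lemma 3.4 and (3.1) give

$$|\Sigma_{m_0}V|\le C^q.\tag{3.5}$$

Let $M'\ge M$ be an integer, to be chosen separately for (2.1) and (2.2). Put $L':=L_{M'}(\mathbf a)$, $W':=L'^\perp$ and $k':=\dim W'$. Then $W'\subset W$ by (3.2), and Lemma 3.2 gives

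$$(M')^{k'}\det L'=\Psi_{M'}(\mathbf a)\le(CM')^q.\tag{3.6}$$

*Proof of* (2.1). Take $M':=\max(M,\lceil4\pi/\delta\rceil)$, and define the seminorm $\|x\|_V:=\max_{v\in V}\langle x,v\rangle$.

We first apply the perceptron algorithm. Start from $x\in W$ with $|x|^2\le n$. As long as some $v\in V$ has $\langle x,v\rangle>1$, replace $x$ by $x-r^{-2}v$. Each step lowers $|x|^2$ by more than $r^{-2}$, so there are at most $r^2n\le m_0$ steps. Hence the starting point satisfies $\|x-r^{-2}y\|_V\le1$ for some $y\in\Sigma_{m_0}V$.

By (F3) and (3.5), there is therefore a compact set $S\subset W'\cap[-1/2,1/2]^n$ with $k'$-dimensional volume at least $C^{-q}$ and $\|\cdot\|_V$-diameter at most $2$.

Let $U$ be the annihilator of $L'$ in $\mathbf R^n/\mathbf Z^n$. It consists of $[\bar L':L']$ translates of the torus $W'/(W'\cap\mathbf Z^n)$, so its $k'$-dimensional volume is $\det L'$. The set $S/M'$ maps injectively onto a set $E\subset U$. By (3.6), the Haar probability of $E$ in $U$ is at least

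$$C^{-q}(M')^{-k'}/\det L'\ge(CM')^{-q}.$$

Define $\phi:G\to\mathbf R^n/\mathbf Z^n$ by $a_j(t)=\exp(2\pi i\phi_j(t))$. This is a continuous homomorphism into $U$, because $L'\subset R(\mathbf a)$. Averaging over $z\in U$, we find a set $F=\phi^{-1}(E+z)$ with $\mu(F)\ge(CM')^{-q}$.

If $t\in F-F$, then $\phi(t)$ is represented by some $x\in W'\subset W$ with $\|x\|_V\le2/M'$. For every $b\in A$, (3.3) gives

$$b(Jt)=\exp(2\pi i\langle u(b),x\rangle)=\exp(2\pi i\langle\Pi u(b),x\rangle),$$

and so $|b(Jt)-1|\le4\pi/M'\le\delta$. The map $t\mapsto Jt$ carries $\mu$ to the Haar probability of $JG$. Hence, by (3.4),

$$(CM')^{-q}\le\mu\{t:Jt\in B(A,\delta)\}\le J^q\mu(B(A,\delta)).$$

Since $M'\le C/\delta$, this proves (2.1).

*Proof of* (2.2). Take $M':=\max(M,\lceil m/q\rceil)$, and let $\Pi'$ be the orthogonal projection onto $W'$. For each $\gamma\in\Sigma_mA$ fix a representation $\gamma=b_1+\dots+b_m$, and put $u:=\sum_ju(b_j)$.

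The vector $\Pi u/m$ is an average of elements of $V$. Sampling $m_0$ of them independently shows that it is within $r/\sqrt{m_0}\le r/\sqrt q$ of a point of $m_0^{-1}\Sigma_{m_0}V$. By (3.5), $\Pi'u=\Pi'\Pi u$ lies in one of $C^q$ balls of radius $mr/\sqrt q\le M'r\sqrt q$. By (3.1), it takes at most $C^q(M')^{k'}\det\bar L'$ values.

Each value of $\Pi'u$ leaves $[\bar L':L']$ possibilities for the class of $u$ modulo $L'$. That class determines $J\gamma=\sum u_ia_i$. By (3.4), each value of $J\gamma$ leaves at most $J^q$ possibilities for $\gamma$. Thus

$$|\Sigma_mA|\le C^q(M')^{k'}\det L',$$

and (2.2) follows from (3.6). Q.E.D.

## 4. Proof of Theorem 2.3

We use a case of Chang's lemma [4], whose usual proof by Riesz products we include.

**LEMMA 4.1.** *Let $E\subset G$ have measure $\alpha>0$, and let $A$ be the set of $\gamma\in\Gamma$ such that $\alpha^{-1}\int_E|\gamma-1|\,d\mu\le1/2$. Then $\dim A\le8\log(1/\alpha)$.*

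*Proof.* Let $A'\subset A$ be dissociated. The positive function $\prod_{\gamma\in A'}(1+\frac12\operatorname{Re}\gamma)$ has integral $1$, so its mean over $E$ is at most $1/\alpha$. By concavity,

$$\log(1+x/2)\ge\tfrac{1+x}2\log\tfrac32+\tfrac{1-x}2\log\tfrac12\qquad(-1\le x\le1).$$

The mean of $\operatorname{Re}\gamma$ over $E$ is at least $1/2$ for $\gamma\in A'$. Jensen's inequality now gives

$$\log(1/\alpha)\ge|A'|\big(\tfrac34\log\tfrac32+\tfrac14\log\tfrac12\big)\ge|A'|/8.$$

Q.E.D.

*Proof of Theorem 2.3.* Consider (i). Rescaling $X$, we may assume that $T=1/(8d)$. Then

$$|f_s(x)-f_s([x])|\le1/8\qquad\text{for }s\in Q_{2T},\ x\in\mathbf R^d.\tag{4.1}$$

We regard $Q_{2T}$ as a subset of $G:=\mathbf R^d/2\pi\mathbf Z^d$, whose dual is $\mathbf Z^d$.

Let $N:=\exp H_p(\varepsilon,\mathscr F_T)$. In a minimal cover of $\mathscr F_T$, some ball corresponds to a set of parameters $t$ occupying at least a fraction $1/N$ of $Q_T$. Translate this set by the parameter of the center. Since $|f_t-f_{t'}|=|f_{t-t'}-1|$, we obtain a compact set $E\subset Q_{2T}$ such that

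$$\mu(E)\ge(8\pi d)^{-d}/N\qquad\text{and}\qquad\|f_t-1\|_p\le\varepsilon\quad(t\in E).$$

Define

$$\sigma(x):=\frac1{\mu(E)}\int_E|f_t(x)-1|\,d\mu(t),\qquad x\in\mathbf R^d.$$

By Minkowski's inequality, $\|\sigma\|_p\le\varepsilon$. Also $\sigma(jx)\le j\sigma(x)$ for all positive integers $j$. Let $A:=\{y\in\mathbf Z^d:\sigma(y)\le1/2\}$. Lemma 4.1 and (4.1) give

$$\dim A\le8\big(\log N+d\log(8\pi d)\big),\qquad[x]\in A\ \text{ whenever }\sigma(x)\le1/4.\tag{4.2}$$

We claim that

$$|f_s(x)-1|\le8\sigma(x)\qquad\text{for all }s\in Q_{2T}\cap B(A,1/4)\text{ and all }x\in\mathbf R^d.\tag{4.3}$$

This is trivial if $\sigma(x)>1/4$. Otherwise, let $k$ be a positive integer with $k\sigma(x)\le1/4$, and write $f_s(x)=e^{i\theta}$ with $|\theta|\le\pi$. For $1\le j\le k$ we have $[jx]\in A$ by (4.2). So by (4.1),

$$|e^{ij\theta}-1|\le\tfrac14+\tfrac18.$$

Thus each $e^{ij\theta}$, $1\le j\le k$, has principal argument in $[-1,1]$. Since $2<\pi$, induction on $j$ gives $|j\theta|\le1$ for $j\le k$. Hence $|f_s(x)-1|\le1/k$. If $\sigma(x)>0$, take $k=\lfloor1/(4\sigma(x))\rfloor\ge1/(8\sigma(x))$. If $\sigma(x)=0$, let $k\to\infty$. This proves (4.3).

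Apply (2.3) with $\delta=1/4$. It splits $Q_T$ into at most $C^{\dim A}$ cells. By (4.3), $|f_t-f_{t'}|\le8\sigma$ everywhere whenever $t$ and $t'$ lie in the same cell. So each cell gives one bracket of radius $8\sigma$, and (2.4) follows from (4.2).

For (ii), repeat the argument with $G$ in place of both $Q_T$ and $Q_{2T}$, with $f_t(\gamma):=\gamma(t)$, and with $[\gamma]:=\gamma$. Now $\mu(E)\ge1/N$, so $\dim A\le8\log N$ and there is no additive term. Q.E.D.

## 5. Proof of Corollary 2.4

In this section constants may depend on $d$, $T$ and $P$. Write $I\preceq I'$ if $I(u)\le C(1+I'(u/C))$ for some $C\ge1$ and all $0<u\le1$. This relation is transitive, and each of the two conditions in Corollary 2.4 passes from $I'$ to $I$. We first show that

$$I_1\preceq I_2\preceq I_3\preceq I_4\preceq I_1.\tag{5.1}$$

Any cube is covered by finitely many translates of any other, and $|f_t-f_{t'}|$ depends only on $t-t'$. So changing $T$ changes the entropies only by an additive constant and a factor $2$ in $\varepsilon$. We may therefore prove (5.1) with $T=1/(8d)$. We omit $\mathscr F_T$ from the notation.

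The first relation is trivial. For the second, a radius $g$ may be replaced by $\min(g,2)$, and then $\|g\|_2^2\le2\|g\|_1$. For the fourth, take $p=2$ in (4.2). Since $\Pr(\sigma(X)>1/4)\le16\varepsilon^2$, we get

$$D_P(16\varepsilon^2)\le C(1+H_2(\varepsilon)).$$

It remains to show that $I_3\preceq I_4$. For $j\ge1$ choose $A_j\subset\mathbf Z^d$ with

$$\dim A_j=D_j:=D_P(4^{-j}),\qquad\Pr([X]\notin A_j)\le4^{-j}.$$

Fix $k\ge1$. For each $j\le k$, partition $Q_T$ by applying (2.3) to $A_j$ with $\delta=8^{j-k}$. Partition it also into $4^{kd}$ equal cubes, and take the common refinement.

If $t,t'$ lie in one cell of the refinement, then $|f_t-f_{t'}|\le g$. Here $g(x):=4^{-k}+8^{j-k}$ if $j\le k$ is the first index with $[x]\in A_j$, and $g(x):=2$ if there is no such index. We have

$$\|g\|_1\le4^{-k}+\sum_{j\le k}8^{j-k}4^{1-j}+2\cdot4^{-k}\le4^{2-k}.$$

Counting the cells gives

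$$H_{[\,],1}(4^{2-k})\le C\Big(k+\sum_{j\le k}(k-j+1)D_j\Big).$$

Take square roots, multiply by $2^{-k}$, and sum over $k\le l$. Interchanging the order of summation, we obtain for $l\ge2$

$$I_3(2^{2-l})\le C\Big(1+\sum_{j\le l}2^{-j}D_j^{1/2}\Big)\le C\big(1+I_4(2^{-l-1})\big).$$

This completes the proof of (5.1).

By the theorem of Marcus [13] and Csörgő [5], in its entropy form, $Z_n$ converges weakly if and only if $I_1(0)<\infty$. So (i) follows from (5.1).

For (ii), let $T$ again be arbitrary, let $\|\cdot\|$ be the supremum norm on $Q_T$, and put $\beta_n:=(\mathrm{LL}\,n)^{1/2}$. The summands of $Z_n$ are bounded. By Kuelbs' theorem (see [10, Theorem 8.6]), (2.6) therefore holds if and only if $\|Z_n\|/\beta_n$ is bounded in probability. Changing one observation changes $\|Z_n\|$ by at most $2n^{-1/2}$, so $\|Z_n\|$ has bounded variance by the Efron–Stein inequality. Thus (2.6) is equivalent to

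$$E\|Z_n\|=O(\beta_n).\tag{5.2}$$

Suppose that $I_2(u)=O((\mathrm{LL}(1/u))^{1/2})$, and take $u=n^{-1/2}$. By Theorem 2.3, $\mathscr F_T$ is covered by brackets with a common radius $g$, $\|g\|_2\le u$, whose set of centers $\mathscr F'$ satisfies $\log|\mathscr F'|\le C(1+H_2(u/8))$. Replacing each function by the center of its bracket changes $E\|Z_n\|$ by at most $2n^{1/2}\|g\|_1\le2$. The bracketing maximal inequality [21, Theorem 2.14.2], applied to $\mathscr F'$, now gives

$$\begin{aligned}E\|Z_n\|&\le2+C\int_0^1\big(1+H_{[\,],2}(\varepsilon,\mathscr F')\big)^{1/2}d\varepsilon\\&\le C\big(1+u(\log|\mathscr F'|)^{1/2}+I_2(u/2)\big)\le C\big(1+I_2(u/16)\big).\end{aligned}$$

This proves (5.2).

For the converse we follow the argument of [23, Section 4]. Let $\xi_i$ be independent random signs, independent of the sample, and let $H_2^{(n)}$ denote metric entropy in $L^2(P_n)$. The minoration of Marcus and Pisier [14] (see also [10, Chapter 13]) states that, for every value of the sample,

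$$\int_0^1H_2^{(n)}(\varepsilon,\mathscr F_{T/2})^{1/2}d\varepsilon\le C\,E_\xi\Big\|n^{-1/2}\sum_{i\le n}\xi_if_t(X_i)\Big\|.\tag{5.3}$$

By symmetrization, the right side has expectation at most $C(1+E\|Z_n\|)$. So if (5.2) holds, then for each $n$ there is a value of the sample for which both $\|Z_n\|$ and the left side of (5.3) are at most $C\beta_n$. Fix such a value.

For $s,t\in Q_{T/2}$, the squared distances between $f_s$ and $f_t$ in $L^2(P)$ and $L^2(P_n)$ differ by at most $2|c_n(t-s)-c(t-s)|$. For large $n$ this is at most $n^{-1/3}$. Therefore

$$H_2(2\varepsilon,\mathscr F_{T/2})\le H_2^{(n)}(\varepsilon,\mathscr F_{T/2})\qquad\text{for }\varepsilon\ge n^{-1/6}.$$

Hence $I_1(2n^{-1/6})=O(\beta_n)$ for the cube $Q_{T/2}$. By monotonicity, $I_1(u)=O((\mathrm{LL}(1/u))^{1/2})$ for that cube, and so for every cube. Together with (5.1), this proves (ii). Q.E.D.

Finally we verify that (2.6) implies (2.7). Put $\varphi(\varepsilon):=H_{[\,],1}(\varepsilon^2)^{1/2}$. The set where $\varphi(\varepsilon)\le\varepsilon^{-1/2}$ contributes a finite amount to (2.7). Off this set, (ii) gives

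$$\mathrm{LL}(\varphi(\varepsilon)^2)\ge\mathrm{LL}(1/\varepsilon)\ge(1+I_3(\varepsilon))^2/C.$$

There the integrand of (2.7) is at most a constant multiple of $\varphi(1+I_3)^{-1-\tau}$. Since $I_3'=-\varphi$ almost everywhere, this function has integral at most $1/\tau$.
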